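\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Cost}{\mathcal C}
\newcommand{\Rew}{\mathcal R}
\newcommand{\ProSh}{\textsc{ProSh}}

\title{Implied Costs: A Short Proof of Safety and Optimality\\
for Model-free Probabilistic Shielding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shield built from a learned cost critic must cope with the errors of that
critic. For the shield \ProSh, Hamel-De le Court, Ohlmann and Belardinelli
proved that a small error causes only a small violation of the cost budget, and
that a slightly larger budget recovers the constrained optimum in deterministic
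environments. We give a short, elementary proof of both guarantees. Every critic
is exact for a nearby cost function, and the shield keeps an exact account of
that cost. Safety is then one telescoping sum. Optimality follows by taking, for
each state and budget, an optimal policy with the fewest initial actions. The
argument also lowers the error term from $2\Delta/(1-\gamma)$ to
$(1+\gamma)\Delta/(1-\gamma)$, where $\Delta$ is the critic error and $\gamma$
the cost discount factor. This term is sharp in both guarantees.
\end{abstract}

\section{Introduction}

An agent that learns by trial and error may have to respect a cost constraint
before it knows its environment. \ProSh{} \cite{prosh} addresses this by
attaching a risk budget to the states and actions of a Constrained Markov
Decision Process (CMDP), and by using a learned critic to decide which action
distributions the budget can afford. Its main guarantee has two halves, safety
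and optimality. They are Theorems~1 and~3 of \cite{prosh}, and are combined in
Theorem~4 there.

In \cite{prosh}, safety is proved by an induction on the horizon, with four
cases and two sequences of error terms. For optimality, the authors build an
auxiliary MDP whose actions involve vertices of polytopes, and apply an
existence theorem for semicontinuous control models
\cite[Cor.~9.17.2]{bs}. They then carry the resulting policy from the exact
critic to the learned one, and match two Markov chains.

We avoid these steps by changing the cost function. Given a critic $Q$, let
$\hat c$ be the cost for which $Q$ solves the Bellman equation. On average, the
budget update of \ProSh{} just subtracts $\hat c$. The critic error is therefore
needed only once, to compare $\hat c$ with the true cost. This gives the
following.
\begin{enumerate}
\item The safety bound follows from summing a single inequality, with no error
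terms to propagate.
\item The optimal shielded policy is written down directly for the learned
critic. The only tools are compactness of a product of simplices and a linear
dependence among three vectors in the plane.
\item Both constants become sharp. The proof covers all $\gamma\in(0,1)$,
whereas one step of the optimality proof in \cite{prosh} uses $\gamma\ge 1/2$.
\end{enumerate}
The proofs are in Appendix~\ref{app}, and use no result of \cite{prosh}. A few
formulas printed in \cite{prosh} need correction, and
Remark~\ref{rem:conv} lists them.

\paragraph{Related Work.}
The shield and its two guarantees are due to \cite{prosh}, and we know of no
other proof of them. The ingredients below are known. Our contribution is to
observe that this shield is exact for $\hat c$, and to derive both guarantees
from that.

\textbf{Shielding} with a risk budget was developed for known models in
\cite{hbg}, and later for robust MDPs in \cite{robust}. Both concern the
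probability of a safety violation. Brahmanage and Kumar \cite{bk} use a budget
update close to that of \ProSh{}, and prove it safe for the exact critic.

\textbf{Bellman residuals} are a standard way to handle an inexact critic. The
map $Q\mapsto\hat c$ is the inverse Bellman operator of imitation learning
\cite{pgp,iq}. The identity in the proof of Lemma~\ref{lem:implied} is a form of
the performance difference lemma \cite{kl}. Wagener, Boots and Cheng \cite{wbc}
use that lemma, and the residual bound $(1+\gamma)\Delta$, to prove safety of a
shield that has no running budget.

\textbf{Budgeted dynamic programming} treats the constrained optimum as a
function of the remaining budget \cite{pm,cb,bl}, and our
Lemma~\ref{lem:flip} is an argument of this kind. The closest version is that of
Carrara et al.\ \cite{carrara}, who augment both states and actions and mix two
actions at each step. Feinberg and Shwartz \cite{fs} showed that little
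randomization is needed, even when the discount factors differ.

\section{Background}

This section fixes the model and the optimization problem.

\subsection{Key Concepts}

A \textbf{CMDP} $\M$ has a state space $S$, an initial state $s_i$, finite
nonempty action sets $A(s)$ and transition laws $P(s,a)$. It has a bounded
reward $r(s,a)$, a bounded cost $c(s,a)\ge0$, and discount factors
$\gamma_r,\gamma\in(0,1)$ for reward and cost. The space $S$ may be infinite, in
which case it is standard Borel and all maps are measurable. We call $\M$
\emph{deterministic} if each $P(s,a)$ is concentrated on one state, written
$s_a$.

\textbf{Policies} may be randomized and may depend on the whole history. For a
policy $\pi$ started at $s$ and a bounded function $f$, put
\[
\Rew^s(\pi)=\E\sum_{t\ge0}\gamma_r^t\,r(s_t,a_t),\qquad
\Cost_f^s(\pi)=\E\sum_{t\ge0}\gamma^t f(s_t,a_t),\qquad \Cost=\Cost_c .
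\]

\textbf{Critics} are bounded functions $Q(s,a)$. As in \cite{prosh}, we write
\[
Q(s)=\gamma\min_{a\in A(s)}Q(s,a),
\]
with the factor $\gamma$ included, and let $\pi_b(s)$ be a minimizing action.
Let $Q^*(s,a)$ be the least expected discounted cost from $s$ when the first
action is $a$. It satisfies the Bellman equation \cite{bs}
\begin{equation}\label{eq:bellman}
Q^*(s,a)=c(s,a)+\E_{s'\sim P(s,a)}\,Q^*(s').
\end{equation}
We fix a critic $Q$ and set
\[
\Delta=\sup_{s,a}|Q(s,a)-Q^*(s,a)|,\qquad
\kappa=\frac{(1+\gamma)\Delta}{1-\gamma},\qquad
\mathcal E=\frac{2\gamma\Delta}{1-\gamma}\ \ge\ \gamma\kappa .
\]
Our $\gamma,Q,\Delta$ are the $\gamma_c,Q_b,\Delta_b$ of \cite{prosh}.

\subsection{The Constrained Problem}

A policy is \emph{feasible} for a threshold $d$ if $\Cost^{s_i}(\pi)\le d$. When
a feasible policy exists, the problem is to attain
\[
\Rew^*=\sup\{\Rew^{s_i}(\pi):\Cost^{s_i}(\pi)\le d\}.
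\]

\section{The Shield: Theoretical Foundations}

We recall the construction of \cite{prosh} and then state the two theorems.

\subsection{Risk-Augmented CMDPs}

\begin{definition}[Augmented CMDP]
The CMDP $\overline\M$ has states $(s,x)\in S\times\mathbb R$ and actions
$(a,y)\in A(s)\times\mathbb R$. Playing $(a,y)$ yields reward $r(s,a)$ and cost
$c(s,a)$, and leads to $(s',x')$, where $s'\sim P(s,a)$ and
\begin{equation}\label{eq:update}
x'=y-Q(s,a)+Q(s').
\end{equation}
\end{definition}

The numbers $x$ and $y$ are called \emph{risks}. A memoryless policy of
$\overline\M$ is \emph{valued} if, at each state, it uses only one risk $y_a$
for each action $a$. We then write its distribution as $\sum_a p_a\,(a,y_a)$. It
is \emph{flipping} if each of its distributions has at most two atoms. Let
$\overline\Pi^f$ be the set of valued flipping policies.

A policy of $\overline\M$ with a given starting point induces a policy of $\M$:
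draw $a_t$ from its conditional law given $s_0a_0\cdots s_t$. The process
$(s_t,a_t)_t$ has the same law under both, so all costs and rewards agree.

\subsection{Shielded Policies, Safety and Optimality}

\begin{definition}[Shielded policies]\label{def:shielded}
A policy of $\overline\M$ is \emph{shielded} if, after every history ending in
$(s,x)$, it draws $(a,y)$ as follows. If $x\ge Q(s)$, then
\begin{equation}\label{eq:shield}
y\ge Q(s,a)\ \text{ almost surely},\qquad \gamma\,\E y\le x .
\end{equation}
If $x<Q(s)$, it plays $(\pi_b(s),z)$ for some $z\le x/\gamma$. These policies
form the set $\overline\Pi_{sh}$.
\end{definition}

\begin{definition}[Shield-map]
Let $\bar\pi$ be valued, with $\bar\pi(s,x)=\sum_a p_a(a,y_a)$. Put
$\tilde y_a=\max\{y_a,Q(s,a)\}$, $\mu=\sum_a p_a(a,\tilde y_a)$ and
$\tau=\gamma\sum_a p_a\tilde y_a$, so that $\tau\ge Q(s)$. Then
\[
\Xi(\bar\pi)(s,x)=
\begin{cases}
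\mu & \text{if }\tau\le x,\\
(\pi_b(s),x/\gamma) & \text{if }x<Q(s),\\
(1-\lambda)\mu+\lambda\,(\pi_b(s),Q(s)/\gamma)
 & \text{otherwise, with }\lambda=\dfrac{\tau-x}{\tau-Q(s)} .
\end{cases}
\]
\end{definition}

In the last case $(1-\lambda)\tau+\lambda Q(s)=x$, so $\Xi(\bar\pi)$ is always
shielded. The map $\Xi$ does not change a distribution that satisfies
\eqref{eq:shield}, nor the \emph{default action} $(\pi_b(s),x/\gamma)$.

\begin{theorem}[Safety]\label{thm:safety}
In any CMDP, every shielded policy $\bar\pi$ satisfies
\[
\Cost^{(s_0,x_0)}(\bar\pi)\le\frac{\max\{x_0,Q(s_0)\}}{\gamma}+\kappa .
\]
In particular,
$\Cost^{(s_0,x_0)}(\bar\pi)\le x_0/\gamma+2\Delta/(1-\gamma)$ whenever
$x_0\ge Q(s_0)$.
\end{theorem}

The same margin $\kappa$ is enough for the shield to admit a solution of the
constrained problem.

\begin{theorem}[Optimality]\label{thm:opt}
Let $\M$ be deterministic and have a feasible policy. There is a policy
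$\bar\pi\in\overline\Pi^f$ with $\Xi(\bar\pi)=\bar\pi$ which, started at
$(s_i,\gamma(d+\kappa))$, has cost at most $d$ and reward $\Rew^*$. Moreover,
\[
\max_{\pi:\ \Cost^{s_i}(\pi)\le d}\Rew^{s_i}(\pi)
\ \le\
\max_{\substack{\bar\pi\in\Xi(\overline\Pi^f)\\ x_0\le\gamma d+\mathcal E}}
\Rew^{(s_i,x_0)}(\bar\pi)
\ =\
\max_{\substack{\bar\pi\in\overline\Pi_{sh}\\ x_0\le\gamma d+\mathcal E}}
\Rew^{(s_i,x_0)}(\bar\pi),
\]
and all three maxima are attained.
\end{theorem}

\begin{remark}[Sharpness]\label{rem:sharp}
For every $\gamma$ and every $\Delta>0$, no smaller number can replace $\kappa$
in either theorem.
\end{remark}

\begin{remark}[Comparison with the printed statements]\label{rem:conv}
\leavevmode
\begin{itemize}
\item \emph{Scale.} The last sentence of Theorem~\ref{thm:safety} is Theorem~1
of \cite{prosh} as restated and proved in its appendix. The main text there has
$x_0$ in place of $x_0/\gamma$, which is false. Take one state with two loops
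$a,b$ of costs $1,0$, and let $Q=Q^*$. From $x_0=\gamma$, the shield allows
$(a,1)$ followed by $(b,0)$ forever, at cost $1>x_0$. Risks thus measure
$\gamma\Cost$, and not $\Cost$.

\item \emph{Range.} Definition~2 of \cite{prosh} confines risks to
$[-C_{\max},C_{\max}]$, where $C_{\max}=\sup c/(1-\gamma)$. The update
\eqref{eq:update} does not preserve this interval, and the optimality proof
there shifts risks without enforcing it. We allow all real risks. For safety
this only enlarges the class of policies. Optimality fails if the interval is
enforced (Appendix~\ref{app:sharp}).

\item \emph{Shield.} The weight $\lambda$ printed in \cite{prosh} multiplies
$\tau$ by a second factor $\gamma$. We use the weight that makes the mixture
meet the budget. Definition~\ref{def:shielded} is also wider than the original,
since it does not ask for a valued policy, nor for $z\le x$. The policies we
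construct do not depend on these choices: they are valued, and only visit states
where the first case of $\Xi$ applies.
\end{itemize}
\end{remark}

\section{Guarantees for the Learning Algorithm}

At each stage of training, \ProSh{} runs $\Xi(\bar\pi)$ for its current actor
$\bar\pi$ and critic $Q$. Since $\gamma\kappa\le\mathcal E$, the two theorems
give the following at once.

\begin{corollary}[Safety and optimality of \ProSh]
\leavevmode
\begin{itemize}
\item[(i)] For every valued actor $\bar\pi$ and every $x_0\ge Q(s_i)$, we have
$\gamma\,\Cost^{(s_i,x_0)}(\Xi(\bar\pi))\le x_0+\mathcal E$.
\item[(ii)] If $\M$ is deterministic and has a feasible policy, then some policy
in $\Xi(\overline\Pi^f)$, with initial risk at most $\gamma d+\mathcal E$, has
cost at most $d$ and reward $\Rew^*$.
\end{itemize}
\end{corollary}

This is Theorem~4 of \cite{prosh}, read as in the two theorems it summarizes:
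costs are on the scale of risks, $x_0\ge Q(s_i)$, and the optimum is over
feasible policies. Part~(ii) loses no reward and does not need $\Delta$ to be
small.

\section{Conclusion}

With an inexact critic, \ProSh{} enforces an exact constraint on a slightly
different cost. The two costs differ by at most $(1+\gamma)\Delta$ per step.
Summing this difference gives both the worst violation that the shield allows
and the extra budget needed for optimality.

\appendix

\section{Theoretical Analysis}\label{app}

Both proofs use the following telescoping rule for real sequences. If
$0<\beta<1$, $(g_t)$ is bounded and $(w_t)$ is bounded below, then
\begin{equation}\label{eq:tel}
g_t+\beta w_{t+1}\le w_t\ \text{ for all }t
\qquad\Longrightarrow\qquad \sum_{t\ge0}\beta^tg_t\le w_0 .
\end{equation}
Indeed, the first $n$ terms sum to at most $w_0-\beta^nw_n$.

\subsection{Proof of Theorem~\ref{thm:safety}}

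Define the \emph{implied cost} of the critic by
\[
\hat c(s,a)=Q(s,a)-\E_{s'\sim P(s,a)}\,Q(s').
\]
It is bounded, and it may be negative.

\begin{lemma}\label{lem:implied}
We have $|\hat c-c|\le(1+\gamma)\Delta$. Moreover,
$\gamma\,\Cost^s_{\hat c}(\pi)\ge Q(s)$ for every policy $\pi$ of $\M$, with
equality for $\pi_b$.
\end{lemma}

\begin{proof}
For the first claim, subtract \eqref{eq:bellman} from the definition of $\hat c$
and use $|Q(s')-Q^*(s')|\le\gamma\Delta$. For the second, regroup the sum:
\[
\gamma\,\Cost^s_{\hat c}(\pi)
=\E\sum_{t\ge0}\gamma^{t+1}\bigl(Q(s_t,a_t)-Q(s_{t+1})\bigr)
=Q(s)+\E\sum_{t\ge0}\gamma^{t}\bigl(\gamma Q(s_t,a_t)-Q(s_t)\bigr).
\]
Each term of the last sum is nonnegative, and is zero when $a_t=\pi_b(s_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safety}]
Lemma~\ref{lem:implied} gives $\Cost\le\Cost_{\hat c}+\kappa$, so it suffices to
show that
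\begin{equation}\label{eq:exact}
\gamma\,\Cost_{\hat c}^{(s_0,x_0)}(\bar\pi)\le\max\{x_0,Q(s_0)\}.
\end{equation}

Suppose $x_0\ge Q(s_0)$. By \eqref{eq:update} we have
$x_{t+1}-Q(s_{t+1})=y_t-Q(s_t,a_t)$, so \eqref{eq:shield} keeps
$x_t\ge Q(s_t)$ for all $t$. In particular the risks are uniformly bounded
below. Taking expectations in \eqref{eq:update} and using \eqref{eq:shield},
\[
\gamma\,\E\,\hat c(s_t,a_t)+\gamma\,\E x_{t+1}=\gamma\,\E y_t\le\E x_t .
\]
Hence each $\E x_t$ is finite, and \eqref{eq:tel} gives \eqref{eq:exact}.

Suppose $x_0<Q(s_0)$. Whenever $x_t<Q(s_t)$, the policy plays $a_t=\pi_b(s_t)$
with $y_t\le x_t/\gamma<Q(s_t,a_t)$, and then $x_{t+1}<Q(s_{t+1})$. So it
follows $\pi_b$ forever, and \eqref{eq:exact} is the equality case of
Lemma~\ref{lem:implied}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

Let $\M$ be deterministic. The update \eqref{eq:update} then reads
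$x'=y-\hat c(s,a)$. For a bounded function $f\ge\hat c$, define
\[
F_f(s,x)=\max\{\Rew^s(\pi):\gamma\,\Cost^s_f(\pi)\le x\}
\]
on the set $D_f$ of pairs $(s,x)$ for which some policy of $\M$ meets the
constraint. The function $F_f$ is bounded, and $x\ge Q(s)$ on $D_f$ by
Lemma~\ref{lem:implied}.

The maximum exists. There are countably many finite paths from $s$, so the
policies from $s$ form a countable product of simplices, which is compact. On
it, $\Rew^s$ and $\Cost_f^s$ are continuous, being uniform limits of their
finite-horizon truncations, which are polynomials.

\begin{lemma}\label{lem:flip}
For each $(s_0,x_0)\in D_f$ there is $\bar\pi\in\overline\Pi^f$ with
$\Xi(\bar\pi)=\bar\pi$ such that
\[
\gamma\,\Cost_f^{(s_0,x_0)}(\bar\pi)\le x_0,\qquad
\Rew^{(s_0,x_0)}(\bar\pi)\ge F_f(s_0,x_0).
\]
\end{lemma}

\begin{proof}
For each $(s,x)\in D_f$, choose a policy attaining $F_f(s,x)$ whose first action
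has a law $p$ with the smallest possible support. Let $\pi_a$ be its
continuation after action $a$, and put $x_a=\gamma\,\Cost_f^{s_a}(\pi_a)$. Then
\begin{equation}\label{eq:step}
\gamma\sum_a p_a\bigl(f(s,a)+x_a\bigr)\le x,\qquad
\sum_a p_a\bigl(r(s,a)+\gamma_r\Rew^{s_a}(\pi_a)\bigr)=F_f(s,x).
\end{equation}
By the choice of $x_a$, we have $(s_a,x_a)\in D_f$ and
$\Rew^{s_a}(\pi_a)\le F_f(s_a,x_a)$.

\textbf{The law $p$ has at most two atoms.}
Otherwise, some nonzero vector $h$, supported on three atoms of $p$, solves the
two equations $\sum_a h_a=0$ and $\sum_a h_a(f(s,a)+x_a)=0$. Choose its sign so
that moving $p$ along $h$ does not decrease the second sum in \eqref{eq:step}.
Keep the $\pi_a$ fixed, and move $p$ until one of its atoms vanishes. The result
is a maximizer with smaller support, a contradiction.

\textbf{The policy.}
Set
\[
\bar\pi(s,x)=\sum_a p_a\,(a,y_a),\qquad y_a=\hat c(s,a)+x_a .
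\]
The action $(a,y_a)$ leads to $(s_a,x_a)$, so the process stays in $D_f$. We
have $y_a-Q(s,a)=x_a-Q(s_a)\ge0$. We also have $\gamma\sum_a p_ay_a\le x$, by
\eqref{eq:step} and $\hat c\le f$. Thus \eqref{eq:shield} holds. Keep this
definition on the countably many states reachable from $(s_0,x_0)$, and play the
default action elsewhere. Then $\bar\pi$ is measurable, valued, flipping, and
fixed by $\Xi$.

\textbf{Its cost and reward.}
Along the process started at $(s_0,x_0)$, \eqref{eq:step} gives
\[
\gamma\,\E f(s_t,a_t)+\gamma\,\E x_{t+1}\le\E x_t,\qquad
\E\,r(s_t,a_t)+\gamma_r\,\E F_f(s_{t+1},x_{t+1})\ge\E F_f(s_t,x_t).
\]
Apply \eqref{eq:tel} to the first inequality and to the negative of the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Take $f=c+(1+\gamma)\Delta$, which is at least $\hat c$ by
Lemma~\ref{lem:implied}, and take $x_0=\gamma(d+\kappa)$. Since
$\Cost_f=\Cost+\kappa$, the constraint $\gamma\,\Cost_f\le x_0$ is exactly
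$\Cost\le d$. Hence $F_f(s_i,x_0)=\Rew^*$, and Lemma~\ref{lem:flip} gives a
policy $\bar\pi=\Xi(\bar\pi)\in\overline\Pi^f$ with cost at most $d$ and reward
at least $\Rew^*$. It induces a feasible policy of $\M$, so its reward is
$\Rew^*$. As $x_0\le X:=\gamma d+\mathcal E$, the inequality of the theorem
follows.

For the equality, take $f=\hat c$. A feasible policy has
$\gamma\,\Cost_{\hat c}\le\gamma(d+\kappa)\le X$, so $(s_i,X)\in D_{\hat c}$ and
$Q(s_i)\le X$. By \eqref{eq:exact}, a shielded policy started at $s_i$ with risk
at most $X$ induces a policy of $\M$ with $\gamma\,\Cost_{\hat c}\le X$. Its
reward is therefore at most $F_{\hat c}(s_i,X)$. Lemma~\ref{lem:flip} attains
this value within $\Xi(\overline\Pi^f)\subseteq\overline\Pi_{sh}$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:sharp}}\label{app:sharp}

Both examples have one state $s$ and two loops $a,b$.

\textbf{Safety.}
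Let $c(s,a)=2\Delta$ and $c(s,b)=0$, so that $Q^*(s,a)=2\Delta$ and
$Q^*(s,b)=0$. The critic $Q(s,a)=Q(s,b)=\Delta$ has error $\Delta$. From
$x_0=\gamma\Delta=Q(s)$, the shield allows $(a,\Delta)$ forever. This costs
$2\Delta/(1-\gamma)=x_0/\gamma+\kappa$.

\textbf{Optimality.}
Let both loops cost $1$, with $r(s,a)=1$, $r(s,b)=0$ and $d=1/(1-\gamma)$. Then
$Q^*(s,a)=Q^*(s,b)=d$, and $\Rew^*$ is attained only by playing $a$ forever.
Take $Q(s,a)=d+\Delta$ and $Q(s,b)=d-\Delta$. Then
$\hat c(s,a)=1+(1+\gamma)\Delta$, so playing $a$ forever has
$\Cost_{\hat c}=d+\kappa$. Since $Q(s)<\gamma(d+\kappa)$, \eqref{eq:exact}
forces $x_0\ge\gamma(d+\kappa)$. \qed

\medskip
In the second example, a shielded policy can play $a$ only with
$y\ge d+\Delta>C_{\max}$. Capping risks at $C_{\max}$ would thus give every
shielded policy reward $0<\Rew^*$, as claimed in Remark~\ref{rem:conv}.

\end{document}
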